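# Measures of independence and the price of normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel (2022) combined Chatterjee's rank correlation with the Blum–Kiefer–Rosenblatt statistic. The result identifies functional dependence and has local power in all directions, but it is no longer asymptotically normal. We determine what normality costs. Suppose that a statistic is within Kolmogorov distance $\varepsilon$ of some normal law under independence and under each local alternative. Then every two dimensional space of directions contains one in which its distribution function hardly moves until the alternative has size of order $n^{-1/2}\{\log(1/\varepsilon)\}^{1/4}$.

When the normal laws all have the null variance and $1\ll\log(1/\varepsilon)\ll n$, we find the exact limiting power envelope of unbiased one sided tests. It is the power of a chi-square test with $4\log(1/\varepsilon)$ degrees of freedom, and one randomized rank statistic attains it in every direction. If $\varepsilon\ge n^{-1/2}(\log n)^K$ for a suitable constant $K$, it is also attained by a nonrandomized rank coefficient. This coefficient differs from Chatterjee's by $o_p(n^{-1/2})$ under every fixed law with continuous marginals.

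## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with continuous marginals, and let $r_i$ be the rank of the $Y$ that accompanies the $i$th smallest $X$. Chatterjee (2021) introduced
$$\hat C_n=1-\frac{3\sum_{i=1}^{n-1}|r_{i+1}-r_i|}{n^2-1}.\tag{1.1}$$
Write $H$ for the hypothesis that $X$ and $Y$ are independent. One may ask three things of such a coefficient.

A) It converges to a parameter in $[0,1]$ that is $0$ exactly under $H$ and $1$ exactly when $Y$ is a function of $X$.

B) It has some power against alternatives of size $n^{-1/2}$, whatever their direction.

C) It is approximately normal, under $H$ and under alternatives near $H$.

The coefficient $\hat C_n$ has A and C. Shi, Drton and Han (2022) and Cao and Bickel (2020) found that B fails. Auddy, Deb and Nandy (2024) located its detection boundary in standard models at $n^{-1/4}$.

Bickel (2022) traced the failure to the use of adjacent ranks. In his Section 4 he obtained A and B together by switching, near $H$, to the statistic of Blum, Kiefer and Rosenblatt (1961). This gives up C. We ask how much of B can be kept if C is restored.

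Several authors have improved the detection boundary while keeping a normal limit. Lin and Han (2023) use many neighbours. Within the range of their central limit theorem they approach $n^{-5/16}$ for Gaussian alternatives. Azadkia and Dette (2026) obtain $(h_1/n)^{1/4}$ for a kernel estimator with bandwidth $h_1\to0$. The preprint arXiv:2612.22324 gives local power formulae for any diverging number $o(n)$ of neighbours. These results concern particular statistics. We know of no lower bound that covers all approximately normal ones.

The answer depends on the error $\varepsilon$ allowed in C. For comparison, a chi-square variable with $\nu$ degrees of freedom is normal to within order $\nu^{-1/2}$, and the corresponding test detects alternatives of size $\nu^{1/4}n^{-1/2}$. This suggests that accuracy $\varepsilon$ costs a factor $\varepsilon^{-1/2}$. We show that the critical size is only
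$$\theta=t\,n^{-1/2}\{2\log(1/\varepsilon)\}^{1/4}.\tag{1.2}$$

In Section 2 we prove that B and C are incompatible, and that the order (1.2) cannot be improved whatever the means and variances of the approximating normal laws. If the variances stay at their null value and $1\ll\log(1/\varepsilon)\ll n$, we show that the best limiting power of an unbiased one sided level $\alpha$ test is exactly $\Phi(t^2/2-z_\alpha)$.

In Section 3 we attain this bound with a nonrandomized coefficient that also has property A, for errors down to $n^{-1/2}$ times a power of $\log n$. The construction turns Bickel's negative result to advantage. Near $H$, the statistic $\hat C_n$ is nearly independent of the Fourier components of the empirical copula, so it can supply the noise needed to make their length normal.

## 2 Tests of independence

### 2.1 Definitions

We work with $U_i=F_1(X_i)$ and $V_i=F_2(Y_i)$, where $F_1,F_2$ are the marginal distribution functions. This loses nothing for rank statistics. In our lower bounds a *statistic* is any real function of the $(U_i,V_i)$ and of an independent randomization. Throughout, $K$ denotes an absolute constant that may change from line to line, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

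Let $\mathcal G$ be the space of bounded functions $g$ on $[0,1]^2$ that integrate to zero in each variable separately. A *direction* is a $g\in\mathcal G$ of $L_2$ norm one. Let $P_g$ be the law of $n$ observations from the copula density $1+g/\sqrt n$, so that $P_0$ represents $H$.

For a direction $g$, the likelihood ratio
$$\Lambda_h=\prod_{i=1}^n\{1+hg(U_i,V_i)/\sqrt n\}$$
is a polynomial in $h$. For every complex $h$,
$$E_0\Lambda_h=1,\qquad E_0|\Lambda_h|^2=(1+|h|^2/n)^n\le e^{|h|^2}.\tag{2.1}$$

Given $\varepsilon\in(0,1)$, put
$$R=\sqrt{2\log(1/\varepsilon)}.$$
We call $T$ *$\varepsilon$-normal along $g$* if $R\|g\|_\infty\le\sqrt n$ and, for every real $|h|\le R$, there are $\mu(h)$ and $\sigma(h)>0$ with
$$\sup_x\Big|P_{hg}(T\le x)-\Phi\Big(\frac{x-\mu(h)}{\sigma(h)}\Big)\Big|\le\varepsilon.\tag{2.2}$$
We standardize $T$ so that $\mu(0)=0$ and $\sigma(0)=1$. No regularity of $\mu$ or $\sigma$ is assumed. If $\sigma\equiv1$ we add the words *with unit variance*.

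### 2.2 Local power behaviour of nearly normal statistics

Let $\bar T$ be $T$ clipped to $[-R,R]$, and define the linear functional
$$b(g)=E_0\Big[\bar T\,n^{-1/2}\sum_{i=1}^n g(U_i,V_i)\Big].$$

**Theorem 2.1.** *There are absolute constants $\varepsilon_0>0$ and $K$ with the following property. If $\varepsilon\le\varepsilon_0$ and $T$ is $\varepsilon$-normal along $g$, then there is a real $a$ with $|a|\le K$ such that, for $|h|\le R/2000$,*
$$\Big|\mu(h)-b(g)h-\frac{ah^2}{R}\Big|\le K\frac{1+|h|^3}{R^2},\qquad|\sigma^2(h)-1|\le K\frac{1+|h|}{R}.\tag{2.3}$$

The theorem is related to that of Marcinkiewicz (1939). Its quantitative versions, such as those of Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021), start from a region where a generating function has no zeros. We have no such information for complex $h$. We instead continue analytically a differential equation satisfied by normal generating functions.

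**Proof.** Put $\delta=1/100$. We may assume that $R$ exceeds any given absolute constant. The function $G(z,h)=E_0[e^{z\bar T}\Lambda_h]$ is entire. Let primes and superscripts denote derivatives in $z$. By (2.1),
$$G(0,h)=1,\qquad|G^{(j)}(z,h)|\le R^j\exp(|z|R+|h|^2/2).\tag{2.4}$$
Define the entire function
$$\Theta=G^2G'''-3GG'G''+2(G')^3.$$
It equals $G^3(\log G)'''$ wherever $G\ne0$.

*Step 1: $\Theta$ is small for real $h$.* Let $h$ be real and $z$ complex, both of modulus at most $\delta R$. Let $N_h\sim\mathcal N(\mu(h),\sigma^2(h))$. Since $P_0(|T|\ge R)\le3\varepsilon$, the Cauchy–Schwarz inequality, (2.1) and (2.2) give
$$P(|N_h|\ge R)\le\sqrt{3\varepsilon}\,e^{h^2/2}+2\varepsilon\le e^{-R^2/5}.$$
The left side is at least $\Phi(-R/\sigma(h))$, and is at least $1/2$ if $|\mu(h)|\ge R$. Hence $\sigma(h)\le2$ and $|\mu(h)|\le R$.

Let $0\le j\le3$. By integration by parts and (2.2), replacing $\bar T$ by the clipped $N_h$ changes $G^{(j)}$ by at most $\varepsilon R^{O(1)}e^{\delta R^2}$. Removing the clipping costs at most
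$$2P(|N_h|>R)^{1/2}\big(E[N_h^{2j}e^{2\delta R|N_h|}]\big)^{1/2}\le R^{O(1)}e^{-R^2/10+2\delta R^2}.$$
Thus
$$\big|G^{(j)}(z,h)-E[N_h^je^{zN_h}]\big|\le R^{O(1)}e^{-2R^2/25}.\tag{2.5}$$
The cubic expression defining $\Theta$ vanishes for a normal moment generating function. So (2.4) and (2.5) give $|\Theta(z,h)|\le e^{-R^2/20}$.

*Step 2: $\Theta$ is small for complex $h$.* By (2.4), $|\Theta|\le e^{R^2/20}$ for all complex $z,h$ of modulus at most $\delta R$. Fix $z$, and apply the two constants theorem in the upper and lower halves of the disc $|h|\le\delta R$. Seen from a point with $|h|\le\delta R/10$, the semicircle has harmonic measure at most $(4/\pi)\arctan(1/10)<1/4$. Therefore
$$|\Theta(z,h)|\le e^{-R^2/40}\qquad\text{for }|z|\le\delta R,\ |h|\le\delta R/10.\tag{2.6}$$

*Step 3: bounds on the complex mean and variance.* Let $m(h)=G'(0,h)$ and $v(h)=G''(0,h)-m(h)^2$. Both are polynomials in $h$. Fix a complex $h$ with $|h|\le\delta R/10$. There is an $\omega$ with $|\omega|=1$ and
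$$\operatorname{Re}(\omega m)\ge|m|/2,\qquad\operatorname{Re}(\omega^2v)\ge|v|/2.$$
Indeed, the second inequality holds on two opposite closed arcs of length $\pi/3$. The inequality $|\operatorname{Re}(\omega m)|\ge|m|/2$ fails at most on two opposite open arcs of that length. Choose a point where both hold, and change its sign if necessary.

Follow the ray $z=s\omega$, $0\le s\le\delta R$. As long as $|G|\ge e^{-1}$ along it, (2.6) bounds $|(\log G)'''|$ by $e^{3-R^2/40}$. Taylor's formula then gives
$$\log|G(s\omega,h)|\ge\frac{s|m|}2+\frac{s^2|v|}4-\frac12.$$
The right side is at least $-1/2$, so $|G|$ never falls to $e^{-1}$. The inequality therefore holds up to $s=\delta R$. Comparing it with (2.4), we obtain
$$|m(h)|\le KR,\qquad|v(h)|\le K\qquad\text{for complex }|h|\le R/1000.$$

*Step 4: conclusion.* On the disc of half this radius, Cauchy's estimates give
$$m(h)=m(0)+m'(0)h+ah^2/R+O(|h|^3/R^2),\qquad v(h)=v(0)+O(|h|/R),$$
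with $|a|\le K$. Here $m'(0)=b(g)$. For real $h$, (2.5) at $z=0$ shows that $m(h)-\mu(h)$ and $v(h)-\sigma^2(h)$ are $O(R^{-2})$. This proves (2.3). ∎

**Corollary 2.1.**

*(i) Suppose that for every $g\in\mathcal G$ the statistics $T_n$ converge in law under $P_g$ to a nondegenerate normal distribution. Then the limiting variance does not depend on $g$, and the limiting mean is affine in $g$. In particular, $T_n$ keeps its null limit on a subspace of codimension at most one.*

*(ii) Under the conditions of Theorem 2.1, let $|h|\le R/2000$. Against at least one of $P_{hg}$ and $P_{-hg}$, the test $\{T>z_\alpha\}$ has power at most $\alpha+K(1+h^2)/R$.*

*(iii) Suppose these conditions hold for every direction in a two dimensional subspace of $\mathcal G$. Then one of its directions, which may depend on $T$ and $n$, satisfies*
$$\sup_x|P_{hg}(T\le x)-P_0(T\le x)|\le K(1+h^2)/R\qquad\text{for all }|h|\le R/2000.$$

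**Proof.** By (2.3), $|\mu(h)-b(g)h|+|\sigma^2(h)-1|\le K(1+h^2)/R$. For (ii) choose the sign of $h$ so that $b(g)h\le0$. For (iii) choose $g$ with $b(g)=0$.

For (i), standardize the null limit and fix a large $R$. For large $n$, the variation distance between $P_{hg}$ and $P_{h'g}$ is $O(|h-h'|)$ on $[-R,R]$. Hence the distribution functions converge uniformly in $x$ and in $|h|\le R$. So $T_n$ is eventually $\varepsilon$-normal along any given finite set of directions, with the limit laws as approximations.

On any finite subset of $\mathcal G$, the limiting variance is therefore within $O(1/R)$ of $1$, and the limiting mean is within $O(1/R)$ of a linear functional. Let $R\to\infty$. ∎

Part (i) says that no modification of Bickel's coefficient has both B and C. Parts (ii) and (iii) say that $h$ must reach the order $\sqrt R$, which is (1.2).

### 2.3 The power envelope

Now let $\varepsilon=\varepsilon_n$ satisfy
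$$\varepsilon_n\to0,\qquad\log(1/\varepsilon_n)=o(n).\tag{2.7}$$
Write $\beta_n(t,g)$ for the power of $\{T_n>z_\alpha\}$ against $P_{hg}$ with $h=t\sqrt R$. This is the alternative $1+\theta g$ with $\theta$ as in (1.2).

**Theorem 2.2.** *Assume (2.7), and let $T_n$ be $\varepsilon_n$-normal along $g$ with unit variance for all large $n$. Then for every $t$,*
$$\limsup_n\ \min\{\beta_n(t,g),\beta_n(-t,g)\}\le\Phi(t^2/2-z_\alpha).\tag{2.8}$$
*If the test is unbiased, in the sense that $\liminf_n\beta_n(t,g)\ge\alpha$ for all real $t$, then for every $t$,*
$$\limsup_n\beta_n(t,g)\le\Phi(t^2/2-z_\alpha).\tag{2.9}$$

**Proof.** Put $h=t\sqrt R$. If (2.8) fails, there is a constant $c>t^2/2$ such that $\mu(h)\ge c$ and $\mu(-h)\ge c$ along a subsequence. Consider the lower tail event $A=\{T_n\le c-R\}$. By (2.2),
$$P_{\pm hg}(A)\le\Phi(-R)+\varepsilon\le2\varepsilon,\qquad P_0(A)\ge\Phi(c-R)-\varepsilon=\varepsilon e^{cR+o(R)}.$$

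Fix $\eta>0$ and let $B=\{\sum_ig(U_i,V_i)^2\le(1+\eta)n\}$. By Hoeffding's inequality and (2.7), $P_0(B^c)\le\varepsilon$ for large $n$. On $B$, again for large $n$,
$$\Lambda_h\Lambda_{-h}=\prod_i\{1-h^2g(U_i,V_i)^2/n\}\ge e^{-(1+2\eta)h^2}.$$
By the Cauchy–Schwarz inequality,
$$e^{-(1+2\eta)t^2R/2}P_0(A\cap B)\le E_0\big[\sqrt{\Lambda_h\Lambda_{-h}};A\big]\le\sqrt{P_{hg}(A)P_{-hg}(A)}\le2\varepsilon.$$
Hence $c\le(1+2\eta)t^2/2$, which is a contradiction for small $\eta$.

For (2.9), Theorem 2.1 gives $\mu(t\sqrt R)=b_n\sqrt R\,t+a_nt^2+o(1)$ with $|a_n|\le K$. Unbiasedness at $\pm s$ gives $\limsup|b_n|\sqrt R\le Ks$ for every $s>0$. So $\mu(h)-\mu(-h)\to0$, and (2.9) follows from (2.8). ∎

**Remarks.** 1) The proof of (2.8) uses the normal approximation at only three laws. It still works if $\sigma(\pm h)=1+o(1/R)$.

2) A chi-square test with $\nu\to\infty$ degrees of freedom and noncentrality $h^2=O(\sqrt\nu)$ has power $\Phi(h^2/\sqrt{2\nu}-z_\alpha)+o(1)$. The envelope (2.9) corresponds to $\nu=2R^2=4\log(1/\varepsilon)$.

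### 2.4 Rank statistics attaining the envelope

The construction rests on the fact that a chi variable with a suitable Poisson number of degrees of freedom is exactly a folded normal. Put $R_1=R+1$, and let $d$ be odd. Let $J$ be Poisson with mean $R_1^2/2$, and let $S\ge0$ satisfy
$$S^2\mid J\ \sim\ \chi^2_{(2J+1-d)_+},\tag{2.10}$$
where $\chi^2_0=0$. For $d=1$, $S^2$ is the noncentral chi-square variable with zero degrees of freedom studied by Siegel (1979).

**Lemma 2.1.** *Let $R$ exceed an absolute constant, and let $d\le R^{2/3}$ be odd. If $Z\sim\mathcal N(m,I_d)$ is independent of $S$, then for every $m$ the law of $(S^2+|Z|^2)^{1/2}$ is within variation distance $\varepsilon/2$ of $\mathcal N\big((R_1^2+|m|^2)^{1/2},1\big)$.*

**Proof.** We may represent $|Z|^2$ as $\chi^2_{d+2J'}$, where $J'$ is Poisson with mean $|m|^2/2$. Unless $2J+1<d$, the sum $S^2+|Z|^2$ has $1+2(J+J')$ degrees of freedom. The mixture $\chi^2_{1+2(J+J')}$ is the law of the square of the stated normal variable. The distance is therefore at most
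$$P(2J+1<d)+\Phi(-R_1)\le(dR_1^d+1)e^{-R_1^2/2}\le(dR_1^d+1)e^{-R}\varepsilon.$$
This is at most $\varepsilon/2$ for large $R$. ∎

To cover the whole range (2.7), we need a vector $Z$ that is normal far more accurately than the central limit theorem provides. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Fix $d$, $B$ and $\eta\in(0,1)$. There are $c>0$ and, for each large $N$, a Markov kernel with the following property. If $\xi_1,\dots,\xi_N$ are i.i.d. in $\mathbb R^d$ with $|\xi_1|\le B$ and $E\xi_1\xi_1^T\le(1+\eta)I$, the kernel maps them to a vector whose law is within variation distance $e^{-cN}$ of*
$$\mathcal N\big((1-\eta)^{3/2}\sqrt N\,E\xi_1,\ I_d\big).$$

**Theorem 2.3.** *Assume (2.7). There are randomized rank statistics $T_n$ such that, for every direction $g$, $T_n$ is eventually $\varepsilon_n$-normal along $g$ with unit variance, and*
$$\beta_n(t,g)\to\Phi(t^2/2-z_\alpha)\qquad\text{for all }t.$$

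**Proof.** Fix $k\ge2$ and divide the sample into $N=\lfloor n/k\rfloor$ blocks of size $k$. The ranks within a block determine a permutation $\Pi$ of $\{1,\dots,k\}$. Let $p_f$ be its law under the copula density $f$. For each block form the vector
$$\xi=\Big(\sqrt{k!}\,\{1(\Pi=\pi)-1/k!\}\Big)_\pi,$$
and append a zero coordinate so that $d=k!+1$ is odd. Then $E_0\xi\xi^T\le I$, and $|E_f\xi|^2$ is the mean of $(k!\,p_f(\pi)-1)^2$ over $\pi$.

Consider all $f$ with $\|f-1\|_1\le R/\sqrt n$. These include the alternatives in (2.2). Since $R/\sqrt n\to0$, for large $n$ they all satisfy the conditions of Lemma 2.2 with $\eta=1/k$. Let $Z$ be the output of that lemma, draw $S$ independently, and put
$$T_n=(S^2+|Z|^2)^{1/2}-R_1.$$
By (2.7), eventually $e^{-cN}\le\varepsilon/2$ and $d\le R^{2/3}$. So there is an $n_k$ such that, for $n\ge n_k$ and all these $f$, the law of $T_n$ is within $\varepsilon$ of $\mathcal N(\mu_f,1)$, where
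$$\mu_f=\big\{R_1^2+(1-1/k)^3N|E_f\xi|^2\big\}^{1/2}-R_1.$$
Now let $k=k_n\to\infty$ so slowly that $n_{k_n}\le n$ and $k_n\le\log n$.

Take $f=1+\theta g$ with $\theta=t\sqrt{R/n}=o(n^{-1/4})$. Then
$$k!\,p_f(\Pi)-1=\theta\,E_0\Big[\sum_{i\le k}g(U_i,V_i)\,\Big|\,\Pi\Big]+O(k^2\theta^2).$$
The conditional expectation has variance $k(1+o(1))$. This is the classical asymptotic sufficiency of ranks (Hájek and Šidák, 1967). To check it, first let $g=g_1(u)g_2(v)$ with continuous centred factors. The variance is then
$$\frac1{k-1}\sum_i\{Eg_1(U_{(i)})\}^2\sum_i\{Eg_2(V_{(i)})\}^2\sim k\|g\|_2^2.$$
Thus conditioning changes $k^{-1/2}\sum_ig(U_i,V_i)$ by $o(1)$ in $L_2$. This property passes to linear combinations and to their $L_2$ limits.

It follows that $N|E_f\xi|^2=(1+o(1))t^2R$, and so $\mu_f\to t^2/2$. ∎

### 2.5 Discussion

1) Theorems 2.2 and 2.3 show that one test is asymptotically most powerful in every direction among unbiased one sided tests whose statistics are $\varepsilon_n$-normal with unit variance. This does not conflict with the results of Janssen (2000) on the few directions in which a test can have substantial power. Our alternatives are not contiguous, and the convergence is not claimed to be uniform in $g$.

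2) Normality under $H$ alone costs nothing, since any statistic with a continuous null limit can be transformed monotonely to have it. The cost comes from asking one scale to normalize a whole family of laws. For a given one parameter family, that question was studied by Efron (1982).

## 3 Functional dependence

### 3.1 A modification of $\hat C_n$

We now remove the randomization and recover property A. Let $M$ be the largest odd integer not exceeding $R^{1/3}$, and let $d=M^2$. For $1\le j,k\le M$ put
$$\ell_{jk}(u,v)=2\cos(\pi ju)\cos(\pi kv),\qquad Z_{jk}=\frac1{\sqrt n}\sum_{i=1}^n\ell_{jk}\Big(\frac in,\frac{r_i}n\Big).$$
Up to standardization, these are the components of the Blum–Kiefer–Rosenblatt statistic used in Section 2.3.5 of Bickel (2022).

Let $W=\sqrt{5n/2}\,\hat C_n$, and let $Q(w)$ be the quantile of order $\Phi(w)$ of the variable $S$ in (2.10). Define
$$T_n=\big\{Q(W)^2+\min(|Z|^2,n^{1/3})\big\}^{1/2}-R_1,\qquad\hat D_n=\sqrt{\frac2{5n}}\;T_n.\tag{3.1}$$

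Let $\mathcal H_n$ be the set of copula densities with $\int(\sqrt f-1)^2\le(\log n)/n$, and put
$$m_f=\Big(\sqrt n\int f\ell_{jk}\Big)_{j,k\le M}.$$
The following two lemmas are proved in Appendices B and C. The first is a quantitative form, for $\hat C_n$, of the asymptotic independence in Bickel's Theorem 2.3.

**Lemma 3.1.** *Let $M\le\log n$. For large $n$ and every $f\in\mathcal H_n$, the vector $(W,Z)$ can be coupled with $(W^*,Z^*)\sim\mathcal N((0,m_f),I_{d+1})$ so that*
$$P\big\{|(W,Z)-(W^*,Z^*)|>n^{-1/2}(\log n)^K\big\}\le K/n.$$

**Lemma 3.2.** *For each fixed $A$, $\sup_{w\ge-A}|Q(w)-R_1-w|\to0$ as $R\to\infty$.*

### 3.2 Properties of $\hat D_n$

**Theorem 3.1.** *There is an absolute constant $K_0$ such that, if $\varepsilon_n\to0$ and $\varepsilon_n\ge n^{-1/2}(\log n)^{K_0}$, the statistics (3.1) have the following properties.*

*(i) Under every fixed law with continuous marginals, $\sqrt n(\hat D_n-\hat C_n)\to0$ in probability. In particular $\hat D_n$ has property A.*

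*(ii) For large $n$, with $\mu_f=(R_1^2+|m_f|^2)^{1/2}-R_1$,*
$$\sup_{f\in\mathcal H_n}\sup_x|P_f(T_n\le x)-\Phi(x-\mu_f)|\le\varepsilon_n,$$
*where $P_f$ here denotes sampling from $f$. In particular $T_n$ is eventually $\varepsilon_n$-normal with unit variance along every direction.*

*(iii) Let $\{f_\theta\}$ be a family of copula densities with $f_0=1$, quadratic mean differentiable at $0$ with Fisher information $1$. At $\theta=t\sqrt{R/n}$, the power of $\{T_n>z_\alpha\}$ tends to $\Phi(t^2/2-z_\alpha)$.*

**Proof.** Note that $R^2\le\log n$, so Lemma 3.1 applies.

(i) If $X$ and $Y$ are dependent, $W/\sqrt n$ has a positive limit by Chatterjee's theorem. Then $T_n=Q(W)-R_1+O_p(n^{-1/6})$.

Under $H$, Lemma 3.1 gives $W=O_p(1)$ and $|Z|^2=O_p(d)$. Since $Q(W)/R\to1$ in probability, $T_n=Q(W)-R_1+O_p(d/R)$. In both cases Lemma 3.2 gives $T_n=W+o_p(1)$.

(ii) Write $T_n=\Psi(W,Z)$. The function $\Psi$ is nondecreasing in its first argument and 1-Lipschitz in its second. Let $\Delta$ be the coupling distance in Lemma 3.1. Outside an event of probability $K/n$,
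$$\Psi(W^*-\Delta,Z^*)-\Delta\le T_n\le\Psi(W^*+\Delta,Z^*)+\Delta.$$
Shifting $W^*$ by $\Delta$ changes the law of $(W^*,Z^*)$ by at most $\Delta$ in variation distance.

Also $|m_f|\le2M\sqrt n\|f-1\|_1\le4M\sqrt{\log n}$. So the truncation at $n^{1/3}$ affects $Z^*$ with probability $O(1/n)$. Finally, $Q(W^*)$ has the law of $S$ and is independent of $Z^*$.

By Lemma 2.1 the error is at most $\varepsilon_n/2+2\Delta+O(1/n)$. This is at most $\varepsilon_n$ if $K_0$ is large enough. The alternatives in (2.2) belong to $\mathcal H_n$ because $(\sqrt f-1)^2\le(f-1)^2$.

(iii) For large $n$ we have $f_\theta\in\mathcal H_n$. Let $\dot\ell$ be the score, and write
$$f_\theta-1=2(\sqrt{f_\theta}-1)+(\sqrt{f_\theta}-1)^2.$$
The first term is $\theta\dot\ell+o(\theta)$ in $L_2$. The second has $L_1$ norm $O(\theta^2)$, so its vector of $d$ Fourier coefficients has length $O(M\theta^2)=o(\theta)$.

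Because the marginals are fixed, $\dot\ell$ integrates to zero in each variable. The $\ell_{jk}$ with $j,k\ge1$ form an orthonormal basis for such functions, and $M\to\infty$. Hence $|m_{f_\theta}|^2=(1+o(1))t^2R$ and $\mu_{f_\theta}\to t^2/2$. Now apply (ii). ∎

**Discussion.** Take $\varepsilon_n=n^{-\gamma}$ with $0<\gamma<1/2$. Then $\hat D_n$ agrees with $\hat C_n$ to $o_p(n^{-1/2})$ at every fixed law with continuous marginals, and is normal to within $n^{-\gamma}$ on $\mathcal H_n$. Its detection boundary in every regular copula family is $n^{-1/2}(2\gamma\log n)^{1/4}$.

By Corollary 2.1, no equally accurate normal statistic improves this order in all directions. By Theorem 2.2, no unbiased one sided test based on such a statistic with unit variance improves the constant. We have not determined the best constant when the variance is left free.

## Appendix A. Proof of Lemma 2.2

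We build an exact signed kernel and then discard its negative part. This device is used by Lou, Bresler and Pananjady (2024, 2025), who also construct approximate reductions from a Gaussian shift to Gaussian laws with nonlinear means. The product below is a Poisson estimator of an exponential, as in Beskos et al. (2006). Constants in this appendix depend only on $d,B,\eta$.

Extend the sample to an infinite sequence, and let $\nu$ be an independent Poisson variable with mean $\lambda=(1-\eta)N$. Put $a_i=(1-\eta)\xi_i/\sqrt\lambda$ and $m=\lambda Ea_1$. Then $m$ is the required mean, $|a_i|\le B/\sqrt N$, and $\lambda Ea_1a_1^T\le(1-\eta)I$.

With $\phi$ the standard normal density on $\mathbb R^d$, define
$$q=\prod_{i\le\nu}(1-a_i\cdot\nabla)\,\phi,\qquad\psi(z)=\int e^{z\cdot x}q(x)\,dx=e^{z\cdot z/2}\prod_{i\le\nu}(1+z\cdot a_i).$$
Then $\int q=1$. The Poisson generating function gives, for real $s,t$,
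$$E\psi(z)=e^{z\cdot z/2+z\cdot m},\qquad E|\psi(t+\mathrm is)|^2\le\exp(2t\cdot m+2|t|^2-\eta|s|^2).$$
For every real $t$ we have the inversion formula
$$q(x)=(2\pi)^{-d}\int\psi(t+\mathrm is)e^{-(t+\mathrm is)\cdot x}\,ds.\tag{A.1}$$
It shows that $Eq(x)=\phi(x-m)$. With $t=(x-m)/2$ and Minkowski's inequality, it also gives
$$\{Eq(x)^2\}^{1/2}\le Ce^{-|x-m|^2/4}.\tag{A.2}$$

Choose $\tau>0$ with $B\tau\le1/2$ and $(1-\eta/2)(1-B\tau)^{-2}\le1-\eta/4$. Put $\kappa=\eta\tau/10$. By Chernoff bounds, the event
$$\mathcal E=\Big\{\nu\le N,\quad\sum_{i\le\nu}a_ia_i^T\le(1-\eta/2)I,\quad\Big|\sum_{i\le\nu}a_i-m\Big|\le\kappa\sqrt N\Big\}$$
fails with probability exponentially small in $N$. We claim that on $\mathcal E$, for large $N$, $q(x)>0$ whenever $|x-m|\le\kappa\sqrt N$.

For real $|t|\le\tau\sqrt N$ put $\tilde a_i=a_i/(1+t\cdot a_i)$. The gradient of $\log\psi$ at $t$ is $t+\sum\tilde a_i$. Its Hessian $\Sigma=I-\sum\tilde a_i\tilde a_i^T$ lies between $(\eta/4)I$ and $I$.

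Since $|x-\sum a_i|<(\eta/4)\tau\sqrt N$, the function $\log\psi(t)-t\cdot x$ has positive radial derivative on the boundary of this ball. It therefore has an interior minimum, at which $x=t+\sum\tilde a_i$. At this $t$, (A.1) expresses $q(x)$ as a positive multiple of
$$\int e^{-|s|^2/2}\prod_{i\le\nu}(1+\mathrm is\cdot\tilde a_i)e^{-\mathrm is\cdot\tilde a_i}\,ds.$$
The integrand has modulus at most $e^{-s^T\Sigma s/2}\le e^{-\eta|s|^2/8}$. For bounded $s$ it equals $\exp\{-s^T\Sigma s/2+O(N^{-1/2})\}$. So the integral is at least $(2\pi)^{d/2}-o(1)$, uniformly. This proves the claim.

By the claim and (A.2),
$$E\|q_-\|_1\le\int\{Eq(x)^2\}^{1/2}P(q(x)<0)^{1/2}\,dx$$
is exponentially small in $N$. Let the kernel draw from $q_+/\int q_+$ if $\nu\le N$, and return $0$ otherwise. Since $\|q_+/\int q_+-q\|_1=2\|q_-\|_1$, its error is at most $P(\nu>N)+2E\|q_-\|_1$. ∎

## Appendix B. Proof of Lemma 3.1

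Write $\tilde O(x)$ for a quantity bounded by $x(\log n)^{K}$ outside an event of probability $O(1/n)$, uniformly in $f\in\mathcal H_n$. Each tail inequality below is applied with failure probability $O(n^{-2})$, so union bounds over coordinates are harmless.

Let $V_{[i]}$ be the value that accompanies the order statistic $U_{(i)}$. Given the $U$'s, the $V_{[i]}$ are independent with densities $f(U_{(i)},\cdot)$. Put $\gamma(u)=\int|f(u,v)-1|\,dv$ and $\gamma_i=\gamma(U_{(i)})$. We have $\gamma\le2$ and $\int\gamma^2\le4(\log n)/n$. Bernstein's inequality gives
$$\sum_i\gamma_i^2=\tilde O(1),\qquad\text{and hence}\qquad\sum_i\gamma_i=\tilde O(\sqrt n).\tag{B.1}$$

*Step 1: a bound for double sums.* Let $\zeta_a$ be at most $n$ independent variables. Suppose their laws are at $L_1$ distances $\delta_a$ from a law $P$, with $\sum\delta_a=\tilde O(\sqrt n)$. Let $\kappa$ be a kernel, bounded by a power of $\log n$, whose $P$-integral in each argument is zero. Then
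$$\sum_{a,b}\kappa(\zeta_a,\zeta_b)=\tilde O(n).\tag{B.2}$$
The diagonal terms contribute $\tilde O(n)$. For the other terms use Hoeffding's decomposition.

- The means are bounded by $\delta_a\delta_b\|\kappa\|_\infty$, so their sum is $\tilde O(n)$.
- The linear part is a sum of independent centred terms bounded by $4\|\kappa\|_\infty\sum\delta_b$. Hoeffding's inequality bounds it by $\tilde O(n)$.
- The degenerate part has $L_p$ norm at most $Kp^2n\|\kappa\|_\infty$, by Burkholder's inequality applied to the outer and then the inner sum. Take $p=\log n$.

*Step 2: removing the ranks.* Expand $\ell_{jk}$ about $(U_i,V_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the second order terms contribute $\tilde O(n^{-1/2})$ to $Z_{jk}$. The first order term in $u$ is
$$n^{-3/2}\sum_{i,i'}\partial_u\ell_{jk}(U_i,V_i)\{1(U_{i'}\le U_i)-U_i\}.$$
It is $\tilde O(n^{-1/2})$ by (B.2), with $P$ uniform on the square. The term in $v$ is handled in the same way. With $\ell=(\ell_{jk})$, we obtain
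$$Z=n^{-1/2}\sum_i\ell(U_{(i)},V_{[i]})+\tilde O(n^{-1/2}).\tag{B.3}$$

For $W$ we need the representation of Angus (1995) with a rate. Put $e(v,y)=1(v<y)-y$, $e_i(y)=e(V_{[i]},y)$ and $\bar e=n^{-1}\sum_ie_i$. Then
$$|r_{i+1}-r_i|=\sum_j\{e_{i+1}(V_j)-e_i(V_j)\}^2,\qquad\sum_{j}\sum_i\{e_i(V_j)-\bar e(V_j)\}^2=\frac{n^2-1}6.$$
Expanding the squares gives
$$\hat C_n=\frac6{n^2}\sum_j\Big\{\sum_{i<n}e_i(V_j)e_{i+1}(V_j)-n\bar e(V_j)^2\Big\}+O(1/n),$$
and $n\|\bar e\|_\infty^2=\tilde O(1)$.

The function $e(v,y)e(v',y)-\int e(v,s)e(v',s)\,ds$ integrates to zero in each of its three variables. Condition on the $U$'s and treat odd and even $i$ separately. In each case the pairs $(V_{[i]},V_{[i+1]})$ are independent. Group the $V_j$ into the same pairs; at most two are left over, and they contribute $O(n)$. Then (B.1) and (B.2) give
$$W=n^{-1/2}\sum_{i<n}w(V_{[i]},V_{[i+1]})+\tilde O(n^{-1/2}),\qquad w(v,v')=\sqrt{90}\int_0^1e(v,s)e(v',s)\,ds.\tag{B.4}$$
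The kernel $w$ is bounded and integrates to zero in each variable. Also $\iint w^2=90\iint(s\wedge s'-ss')^2\,ds\,ds'=1$.

*Step 3: two conditionally independent sums.* Let $\mathcal U$ be the $\sigma$-field of the $U$'s. Let $\mathcal F$ be generated by $\mathcal U$ and the $V_{[i]}$ with $i$ even. Put $\ell_i=\ell(U_{(i)},V_{[i]})$. For odd $i$ put
$$y_i=\big(w(V_{[i-1]},V_{[i]})+w(V_{[i]},V_{[i+1]}),\ \ell_i\big),$$
omitting terms whose indices are out of range. Define
$$\Gamma_e=n^{-1/2}\sum_{i\text{ even}}(\ell_i-E[\ell_i\mid\mathcal U]),\qquad\Gamma_o=n^{-1/2}\sum_{i\text{ odd}}(y_i-E[y_i\mid\mathcal F]).$$

The sum $\sum_iE[\ell_i\mid\mathcal U]$ is a sum of i.i.d. terms whose coordinates are bounded by $2\gamma(U_i)$. By Bernstein's inequality it equals $\sqrt n\,m_f+\tilde O(1)$.

For each choice of sign, the variables $E[w(V_{[i]},V_{[i\pm1]})\mid\mathcal F]$ with $i$ odd are independent given $\mathcal U$. They are $O(\gamma_i)$, and their conditional means are $O(\gamma_i\gamma_{i\pm1})$. By (B.1) and Hoeffding's inequality their sum is $\tilde O(1)$. So (B.3) and (B.4) give
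$$(W,Z)=(0,m_f+\Gamma_e)+\Gamma_o+\tilde O(n^{-1/2}).\tag{B.5}$$

We also have
$$\operatorname{Cov}(\Gamma_e\mid\mathcal U)=\tfrac12I_d+\tilde O(n^{-1/2}),\qquad\operatorname{Cov}(\Gamma_o\mid\mathcal F)=\operatorname{diag}(1,\tfrac12I_d)+\tilde O(n^{-1/2}).\tag{B.6}$$
Indeed, given $\mathcal U$, each entry of the second matrix is $n^{-1}$ times a sum of bounded 1-dependent terms. It is therefore within $\tilde O(n^{-1/2})$ of its conditional mean. In that mean, and in the first matrix, replacing the laws of all the $V_{[i]}$ by the uniform law costs $O(n^{-1}\sum\gamma_i)$. Then (B.6) follows from $U_{(i)}=i/n+\tilde O(n^{-1/2})$, the orthonormality of the $\ell_{jk}$, and the properties of $w$.

*Step 4: coupling.* We use the following consequence of Theorem 1.1 of Zaitsev (1987) and Strassen's theorem. Let $\Gamma$ be a sum of independent centred vectors in $\mathbb R^p$, each of length at most $\tau$. For each $x>0$, $\Gamma$ can be coupled with a centred normal vector $\Gamma^*$ of the same covariance so that
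$$P(|\Gamma-\Gamma^*|>x)\le Kp^3\exp\{-x/(Kp^3\tau)\}.$$

Apply this to $\Gamma_e$ given $\mathcal U$, and then to $\Gamma_o$ given $\mathcal F$ and the first coupling. Here $p\le d+1$ and $\tau=O(M/\sqrt n)$. We obtain independent standard normal vectors $N_e,N_o$ such that, up to $\tilde O(n^{-1/2})$, $\Gamma_e$ and $\Gamma_o$ are their images under the square roots of the matrices in (B.6).

The limiting matrices have eigenvalues at least $1/2$. So the square roots may be replaced by their limits, with a further error $\tilde O(n^{-1/2})$. Substituting in (B.5) proves the lemma. ∎

## Appendix C. Proof of Lemma 3.2

Let $S_0^2$ be a sum of $2J+1$ independent squared standard normal variables, and let $S^2$ be the sum of the first $(2J+1-d)_+$ of them. Then $S\le S_0$, and $S_0$ has the law of $|\mathcal N(R_1,1)|$.

Given $S_0=s$, the probability that $J=j$ is proportional to $(R_1s)^{2j}/(2j)!$. Hence
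$$E[(2J+1)^{-1}\mid S_0=s]=\frac{\tanh(R_1s)}{R_1s}.$$
By exchangeability of the squares,
$$E[S_0-S\mid S_0]\le E\Big[\frac{S_0^2-S^2}{S_0}\,\Big|\,S_0\Big]\le S_0\,E\Big[\frac d{2J+1}\,\Big|\,S_0\Big]\le\frac d{R_1}.$$
Put $\delta=(d/R_1)^{1/2}$, which tends to zero. Markov's inequality gives, for every $y$,
$$(1-\delta)P(S_0>y+\delta)\le P(S>y)\le P(S_0>y).$$

Uniformly in $x\ge-A-1$,
$$P(S_0>R_1+x)=\Phi(-x)+\Phi(-2R_1-x)=(1+o(1))\Phi(-x).$$
The normal hazard rate is bounded below on this half line, so a factor $1+o(1)$ in the tail probability moves the quantile by $o(1)$. The lemma follows. ∎
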